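# A Cube Root Law for Negative Constraints at the Vertices of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The canonical form of Lassez and McAloon uses one negative constraint for each point deleted from a polytope. We ask how many constraints can be saved by auxiliary variables, when coefficients are unrestricted real numbers. Let the polytope have $V$ vertices and extension complexity $m$, and put $H=\log_2\binom Vk$. Any $k$ vertices can be deleted with $O(H^{1/3}+m^3)$ inequalities and a single negative constraint. All but a fraction $2^{-H/2}$ of the choices require more than $H^{1/3}/5$ constraints. For the $n$-cube the worst case is $\Theta(2^{n/3})$. The same order holds for separating a subset of $\{0,1\}^n$ from its complement, which closes a gap left by Hrubeš and Talebanfard. Other negative constraints compress less. Deleting one point from each of the $k$ edges of a cube in one direction takes $\Theta(\sqrt k)$ constraints in the worst case, and non-redundant negative constraints that meet the interior cannot be reduced in number at all.

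## 1 Introduction

A generalized linear system consists of linear equations, weak inequalities and negative constraints. Each negative constraint excludes an affine set. In [Lassez, McAloon] the independence of negative constraints is used to bring such a system into a canonical form without redundancy. That form is written in the variables of the solution set. A constraint program, however, also has local variables, and its answer is the projection that hides them. Their elimination from generalized systems is treated in [Imbert]. Here we ask how much smaller than the canonical form a system can be if the local variables are kept.

For positive constraints this is the theory of extended formulations [Yannakakis]. The simplest negative constraints delete single points, and two closed versions of vertex deletion have been studied. The first asks for the convex hull of the remaining vertices. When $k$ vertices of the $n$-cube are forbidden, $O(nk)$ inequalities suffice [Angulo et al.], and some such hulls need $2^{n/2-o(n)}$ inequalities [Rothvoß]. The second asks only for a polytope that contains the remaining vertices and none of the others. This is the separation complexity of [Hrubeš], which is related to circuit lower bounds; see also [Part]. The best worst case bounds known to us are those of [Hrubeš, Talebanfard]: $O(2^{n/2})$ inequalities always suffice, and $2^{n/3-o(n)}$ are sometimes necessary.

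We show that the correct order for the cube is $2^{n/3}$, both for separation and for exact deletion. We then treat every polytope and every number of deleted vertices. Up to constant factors and an additive term cubic in the extension complexity, the worst case cost is the cube root of the number of bits needed to specify the deleted set. The construction rests on two facts. A system of $O(s)$ inequalities can serve as a memory of $s^3$ bits, and linear constraints can compute a binary name for each vertex of a projected polytope. We count constraints throughout, and the coefficients may be long.

## 2 Independence and Auxiliary Variables

A *system* is a finite conjunction of linear equations, weak inequalities and negative constraints $\overline{\{Cy=e\}}$, with real coefficients. A strict inequality is a weak inequality together with a negative constraint. The variables $y=(x,u)$ are divided into principal variables $x\in\mathbf R^d$ and auxiliary variables $u$. The system *represents* the projection of its solution set on $x$.

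The *size* of a system is its number of weak inequalities and negative constraints. We write $\operatorname{size}(S)$ for the least size of a system representing $S$. Equations are not counted; when $S$ is full dimensional, they can be solved for auxiliary variables and substituted away.

Throughout, $P\subseteq\mathbf R^d$ is a full dimensional polytope with $d\ge1$. Its *extension complexity* is the least number of facets of a polytope that maps affinely onto $P$.

For instance, the system
$$x+u\in[0,1]^n,\qquad x-u\in[0,1]^n,\qquad \overline{\{u=0\}}$$
has size $4n+1$. It represents the cube with all its vertices deleted, a set whose canonical form has $2^n$ negative constraints.

We use the independence theorem of [Lassez, McAloon] in the following form: *a non-empty convex set that is covered by finitely many affine sets lies in one of them.* They state it for polyhedra. For a convex set, apply it to a simplex in the set with the same affine hull.

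**Lemma 1** *Suppose that a system of size $s$ represents a set with closure $P$. Then the polyhedron $R$ defined by its positive constraints projects onto $P$. Moreover $d\le s$, and $P$ has at most $2^s$ vertices.*

*Proof.* No excluded affine set contains $R$, so the solutions are dense in $R$. The projection of $R$ is closed and therefore equals $P$. Distinct non-empty faces of $P$ have distinct faces of $R$ as preimages, and a non-empty face of $R$ is determined by the set of inequalities tight on it. This bounds the number of vertices. A chain of $d+1$ non-empty faces gives a chain of $d+1$ such sets, so $d\le s$. ∎

Independence shows that the saving in the example cannot occur in the interior.

**Theorem 1 (Interior Constraints)** *Let $A_1,\dots,A_k$ be proper affine subsets of $\mathbf R^d$ that meet the interior of $P$, none containing another. Every system representing $P\setminus(A_1\cup\dots\cup A_k)$ has at least $k$ negative constraints.*

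*Proof.* Let $R$ be as in Lemma 1, let $\Lambda$ be its affine hull, and let $B_1,\dots,B_t$ be the excluded affine sets. Write $R_x$ and $\Lambda_x$ for the fibers over $x$. The sets $\Lambda_x$ are translates of one subspace by a vector depending affinely on $x$. Hence $D_j=\{x:\Lambda_x\subseteq B_j\}$ is affine or empty.

The relative interior of $R$ projects onto $\operatorname{int}P$. So for $x\in\operatorname{int}P$, the affine hull of $R_x$ is $\Lambda_x$. Such an $x$ is deleted exactly when the $B_j$ cover $R_x$. By independence this means that $x\in D_j$ for some $j$. Thus $\bigcup A_i$ and $\bigcup D_j$ agree on $\operatorname{int}P$.

Independence, applied to $A_i\cap\operatorname{int}P$, gives $A_i\subseteq D_j$ for some $j$. Applied to $D_j\cap\operatorname{int}P$, it gives $D_j\subseteq A_{i'}$ for some $i'$. Then $i=i'$ and $A_i=D_j$. Hence $t\ge k$. ∎

## 3 Negative Constraints at Vertices

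If $X$ is a set of $k$ vertices of $P$, the canonical form of $P\setminus X$ again has $k$ negative constraints. The main result says how far these can be compressed when $X$ has no special structure.

**Theorem 2 (Cube Root Law)** *Let $P$ have $V$ vertices and extension complexity $m$. Let $0\le k\le V$ and $H=\log_2\binom Vk$.*

*(1) For every set $X$ of $k$ vertices, $P\setminus X$ is represented by a system with $O(H^{1/3}+m^3)$ inequalities and one negative constraint. The implied constant is absolute.*

*(2) For all but at most $2^{H/2}$ of the $2^H$ sets $X$ of $k$ vertices, $\operatorname{size}(P\setminus X)>H^{1/3}/5$.*

The bounds have the same order whenever $H\ge m^9$. For example, the regular $V$-gon has $m=O(\log V)$ [Fiorini et al.]. Deleting half of its vertices therefore takes $\Theta(V^{1/3})$ constraints for almost every choice of that half.

For the cube we obtain explicit constants. A set *separates* $X\subseteq\{0,1\}^n$ if its points in $\{0,1\}^n$ are exactly those outside $X$.

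**Theorem 3 (The Cube)** *For every $X\subseteq\{0,1\}^n$,*
$$\operatorname{size}([0,1]^n\setminus X)\le 11\cdot2^{\lceil n/3\rceil}+4n+1,$$
*and $X$ is separated by a polytope represented by at most $11\cdot2^{\lceil n/3\rceil}+2n$ inequalities and no negative constraint. If $n\ge20$, then for all but at most $2^{2^{n-1}}$ sets $X$, every system representing a set that separates $X$ has size greater than $2^{n/3}/5$.*

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

## 4 Linear Constraints as a Memory

Consider a system of positive constraints with input variables $x$, output variables $z$ and possibly others. It *computes* a function $f$ on a set $U$ if, for each $x\in U$, it is solvable and all its solutions have $z=f(x)$. Nothing is required outside $U$. Its *cost* is its number of inequalities.

Costs add under composition, and affine maps are free. The constraints $0\le z$, $z\le x_1$, $z\le x_2$, $x_1+x_2-1\le z$ compute the conjunction of two bits. So, as in [Valiant], a Boolean circuit with $g$ gates is simulated at cost $O(g)$.

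**Lemma 2** *(1) (Table) Every function $f:\{0,1\}^n\to\mathbf R^r$ can be computed at cost $2^n$, regardless of $r$.*

*(2) (Selection) Fix $M>0$. From $x\in\{0,1\}^n$ and numbers $u_a\in[0,M]$ indexed by $a\in\{0,1\}^n$, the number $u_x$ can be computed at cost $2^{n+1}$.*

*Proof.* For (1), take $\lambda_a\ge0$ with $\sum\lambda_a=1$, $\sum\lambda_aa=x$ and $z=\sum\lambda_af(a)$. Since $x$ is a vertex of the cube, $\lambda_x=1$.

For (2), let $\delta_a(x)$ be the affine function that equals the Hamming distance from $a$ on $\{0,1\}^n$. Impose $-M\delta_a(x)\le z-u_a\le M\delta_a(x)$ for all $a$. ∎

A table on half of the bits, followed by a selection on the other half, computes any real valued function on $\{0,1\}^n$ at cost $O(2^{n/2})$. This is the order obtained in [Hrubeš, Talebanfard]. To go further we pack many bits into each table entry, as is done for neural networks in [Bartlett et al.].

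The obstacle is convexity. The set of numbers for which a positive system permits a given output is an interval, so the system cannot read off the digits of a number. It can do so if it is also given the square of the number. The next construction is a Klee–Minty cube with a planar shadow that retains all its vertices. Such shadows are known from the analysis of the simplex method [Goldfarb], [Gärtner et al.].

Put $c_i=2^i-1$. For a word $w\in\{0,1\}^L$ define $\gamma_0=0$ and
$$\gamma_i=\begin{cases}\gamma_{i-1}&\text{if }w_i=0,\\ c_i-\gamma_{i-1}&\text{if }w_i=1.\end{cases}$$
Let $\gamma(w)=\gamma_L$. By induction $0\le\gamma_i\le c_i$, and $w_i=1$ exactly when $\gamma_i\ge2^{i-1}$. So $\gamma_i$ determines $w_i$ and $\gamma_{i-1}$, and $\gamma$ is injective.

**Lemma 3** *The map $(\gamma(w),\gamma(w)^2)\mapsto w$ can be computed at cost $4L$.*

*Proof.* The inputs are $t,t'$ and the outputs are $b_1,\dots,b_L$. Introduce $t_0,\dots,t_L$ with $t_0=0$ and $t_L=t$, and abbreviate
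$$\alpha_i=t_i-t_{i-1},\qquad \beta_i=c_i-t_i-t_{i-1}.$$
The constraints are
$$0\le b_i\le\alpha_i,\qquad 0\le1-b_i\le\beta_i,\qquad t'=\sum_i c_i\alpha_i .$$
Since $\alpha_i\beta_i=c_i\alpha_i-(t_i^2-t_{i-1}^2)$, we have the identity
$$\sum_i\alpha_i\beta_i=\sum_ic_i\alpha_i-t^2. \tag{1}$$

Let $t=\gamma(w)$ and $t'=t^2$. In any solution the right side of (1) is zero and the terms on the left are non-negative. So for each $i$ one of two cases holds. Either $\alpha_i=0$, which gives $b_i=0$ and $t_i=t_{i-1}$; or $\beta_i=0$, which gives $b_i=1$ and $t_i=c_i-t_{i-1}$. Hence $b$ is a binary word with $\gamma(b)=t$, and $b=w$.

Conversely, put $b=w$ and $t_i=\gamma_i$. Then $\alpha_i=0$ if $w_i=0$, and $\beta_i=0$ if $w_i=1$. In each case the other quantity equals $c_i-2\gamma_{i-1}\ge1$. So the inequalities hold, and (1) gives the equation for $t'$. ∎

For example, if $L=2$ the equation reads $t'=3t-2t_1$. The input $(2,4)$ forces $t_1=1$. Then $\beta_1=\beta_2=0$ and $b=(1,1)$.

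**Theorem 4 (Memory Theorem)** *Every function $f:\{0,1\}^n\to\{0,1\}^r$ can be computed at cost $O((2^nr)^{1/3}+r)$. If $r=1$, the cost is at most $11\cdot2^{\lceil n/3\rceil}$.*

*Proof.* Split the input into blocks $x',x'',x'''$ of lengths $n_1,n_2,n_3$, and put $L=r2^{n_3}$. For values $a,b$ of the first two blocks, let $w_{ab}\in\{0,1\}^L$ list all the values $f(a,b,\cdot)$. Compose four systems.

1. A table on $x'$ returns the pairs $(\gamma(w_{x'b}),\gamma(w_{x'b})^2)$ for all $b$ at once.
2. Two selections on $x''$ return the pair with $b=x''$.
3. Lemma 3 returns the word $w_{x'x''}$.
4. From this word, $r$ selections on $x'''$ return $f(x)$.

The total cost is $2^{n_1}+4\cdot2^{n_2}+6L$. For $r=1$, take all $n_i\le\lceil n/3\rceil$.

In general put $\rho=(2^nr)^{1/3}$, and let $n_1,n_2$ differ by at most one. If $r\ge\rho$, then $2^n\le r^2$, and $n_3=0$ gives cost $O(r)$. Otherwise take $n_3=\lfloor\log_2(\rho/r)\rfloor$. Then $\rho/2<L\le\rho$ and $2^{n_1+n_2}<2\rho^2$, so the cost is $O(\rho)$. ∎

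## 5 Deleting Vertices

The memory needs a binary address. The coordinates of a vertex of $P$ are arbitrary reals, and $P$ may have exponentially many facets in terms of $m$. We therefore name a vertex by a distinguished point above it in an extension.

**Lemma 4** *If $P$ has extension complexity $m$, then some injective map from its vertex set to $\{0,1\}^m$ can be computed at cost $O(m^2)$.*

*Proof.* Using the slacks of an extension as coordinates, write $P=\pi Q$, where $Q=\{q\in\mathbf R^m:q\ge0,\ Aq=a\}$ is bounded. Note that $d<m$. The affine hull of $Q$ misses the origin, since otherwise $Q$ would be a cone. So we may take $\pi$ linear.

*Products.* For a vertex $x$ of $P$ and $\theta\in[0,1]$, consider the disjunctive constraints of [Balas]:
$$q',q''\ge0,\qquad Aq'=\theta a,\qquad Aq''=(1-\theta)a,\qquad \pi(q'+q'')=x. \tag{2}$$
They are solved by $q'=\theta q$ and $q''=(1-\theta)q$, for any $q\in Q$ above $x$. We claim that every solution has $\pi q'=\theta x$. If $0<\theta<1$, then $x$ is a proper convex combination of the points $\pi q'/\theta$ and $\pi q''/(1-\theta)$ of $P$, so both equal $x$. If $\theta$ is $0$ or $1$, boundedness of $Q$ gives $q'=0$ or $q''=0$ respectively. Thus (2) computes the product $\theta x$ at cost $2m$.

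*A distinguished point.* Choose $c$ so that $cq$ takes distinct values at the vertices of $Q$. The fiber above a vertex $v$ of $P$ is a face of $Q$. So $cq$ has a unique minimizer $q(v)$ on it, and $q(v)$ is a vertex of $Q$. By linear programming duality, at $x=v$ the conditions
$$q\ge0,\quad Aq=a,\quad \pi q=x,\quad A^Ty+\pi^T\eta\le c,\quad cq=ay+\sum_{i=1}^d\eta_ix_i$$
are solvable in $q,y,\eta$ and force $q=q(v)$.

Fix one solution for each $v$, and let $M>0$ bound all the $|\eta_i|$ in these solutions. Substitute $\eta_i=M(2\theta_i-1)$ with $0\le\theta_i\le1$. The only non-linear terms are now the products $\theta_ix_i$, and $d$ copies of (2) supply them. Hence $v\mapsto q(v)$ is computed at cost $O(m^2)$.

*The name.* Since $q=q(v)$ is a vertex of $Q$, system (2) with $\pi$ the identity computes $p=\theta q$. Choose $M'$ so that every non-zero coordinate of a vertex of $Q$ is at least $1/M'$. For an index $i$, impose
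$$0\le\theta\le1,\qquad p_i=0,\qquad 1-\theta\le M'q_i .$$
The unique feasible value is $\theta=1$ if $q_i=0$, and $\theta=0$ otherwise. Using a separate copy for each $i$, we compute the zero pattern of $q(v)$ at cost $O(m^2)$. This pattern determines the vertex $q(v)$, and hence $v$. ∎

A memory indexed by all $2^m$ names would be too large. We reduce it to $O(H+m^2)$ bits by hashing. The use of linear algebra over $\mathbf F_2$ to store values without their keys follows [Dietzfelbinger, Pagh].

**Lemma 5** *Let $X\subseteq U\subseteq\{0,1\}^m$, with $|U|=V$, $|X|=k$ and $H=\log_2\binom Vk$. The characteristic function of $X$ can be computed on $U$ at cost $O(H^{1/3}+m^3)$.*

*Proof.* Constants and complementation are free, so assume $1\le k\le V/2$. Put $\ell=\lceil\log_2(V/k)\rceil$. Then $1\le\ell\le m$. Also $k\ell\le2H$, because $\binom Vk\ge(V/k)^k$. Let $n\ge0$ be least with $2^n\ge k/m$; then $n\le m$.

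*Buckets.* Identify $\{0,1\}^m$ with the field of order $2^m$. Let $h(x)$ be the first $n$ bits of the value at $x$ of a random polynomial of degree less than $t=m+2$. The values of $h$ at any $t$ distinct points are independent and uniform. We call the fibers of $h$ buckets.

For $Z\in\{X,U\}$ put $\mu=|Z|2^{-n}$, and let $N$ count the elements of $Z$ in a given bucket. The expectation of $N(N-1)\cdots(N-t+1)$ is at most $\mu^t$. So $N\ge2\mu+t$ has probability at most $2^{-t}$. There are at most $2^{m+1}$ choices of $Z$ and a bucket. Hence we can fix $h$ so that every bucket contains at most $5m$ elements of $X$ and at most $5m2^\ell$ elements of $U$.

*Records.* Now regard $\{0,1\}^m$, padded with zeros, as a subset of the field $F$ of order $2^{12m}$. For $\xi\in F\setminus U$ put $\varphi_\xi(x)=1/(\xi-x)$. If $T\subseteq U$ is non-empty, then $\sum_{x\in T}\varphi_\xi(x)$ is a non-zero rational function of $\xi$ with fewer than $2^m$ zeros. Consequently, given at most $2^{10m}$ such sets $T$, some $\xi\in F\setminus U$ makes all their sums non-zero.

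Let $X_0\subseteq U_0$ be the parts of $X$ and $U$ in one bucket. Apply this observation to the sets $T'\cup\{y\}$ with $T'\subseteq X_0$ and $y\in U_0\setminus X_0$, of which there are at most $2^{6m}$. We obtain $\xi$ such that no $\varphi_\xi(y)$ lies in the $\mathbf F_2$-span of $\varphi_\xi(X_0)$.

Choose independently $\ell$ uniformly random $\mathbf F_2$-linear forms on $F$ that vanish on this span. For each $y$, they all vanish at $\varphi_\xi(y)$ with probability $2^{-\ell}$. So we can fix them in such a way that the set $Y$ of $y\in U_0\setminus X_0$ for which this happens has at most $5m$ elements.

Apply the observation again, to the non-empty subsets of $X_0\cup Y$. We obtain $\xi'$ for which the elements $\varphi_{\xi'}(x)$, $x\in X_0\cup Y$, are linearly independent over $\mathbf F_2$. Choose one more form, equal to $1$ on $\varphi_{\xi'}(X_0)$ and to $0$ on $\varphi_{\xi'}(Y)$.

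The record of the bucket consists of $\xi$, $\xi'$ and the $\ell+1$ forms. It has $r=12m(\ell+3)$ bits. An element $x\in U_0$ lies in $X$ exactly when the first $\ell$ forms vanish at $\varphi_\xi(x)$ and the last equals $1$ at $\varphi_{\xi'}(x)$.

*Cost.* Multiplication in either field takes $O(m^2)$ gates, and inversion takes $O(m)$ multiplications. So both $h(x)$ and the test of $x$ against a record have circuits with $O(m^3)$ gates. Between these two circuits, Theorem 4 fetches the record with address $h(x)$. Since $2^n\le2k/m+1$, we have $2^nr=O(H+m^2)$ and $r=O(m^2)$. The fetch therefore costs $O(H^{1/3}+m^2)$. ∎

*Proof of Theorem 2(1).* By Lemmas 4 and 5, there is a positive system $\Sigma$ of cost $O(H^{1/3}+m^3)$ whose output $z$ is $0$ at the vertices in $X$ and $1$ at the other vertices. Add new variables $u$ and the constraints
$$x+u\in P,\qquad x-u\in P,\qquad \overline{\{z=0,\ u=0\}}.$$
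With two copies of an extension of $P$, this takes $2m$ more inequalities.

Every solution has $x\in P$. If $x$ is a vertex, then $u=0$ is forced, and the system is solvable exactly when $x\notin X$. Suppose that $x\in P$ is not a vertex. A convex combination of solutions of $\Sigma$ at vertices is a solution of $\Sigma$ at $x$. Also, some $u\ne0$ has $x\pm u\in P$, and this satisfies the negative constraint. So the system represents $P\setminus X$. ∎

*Proof of the upper bounds in Theorem 3.* Take $\Sigma$ directly from Theorem 4 with $r=1$. The preceding construction adds $4n$ inequalities and one negative constraint. For separation, add instead the constraints $z=1$ and $x\in[0,1]^n$. ∎

## 6 Lower Bounds

We count sign patterns, following the plan of [Hrubeš 2] and [Hrubeš, Talebanfard]. A system of size $s$ may have any number of variables, and its negative constraints may have any codimension. So we first reduce the number of parameters.

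**Lemma 6** *Let a system of size $s$ represent $S\subseteq\mathbf R^d$, and let $W\subseteq S$ be finite. There are an index $0\le j\le s$ and a real $(d+s)\times(d+s+1)$ matrix $M$ such that*
$$S'=\{x:\exists\sigma\in\mathbf R^s\ \ M(1,x,\sigma)=0,\ \ \sigma_1,\dots,\sigma_j\ge0,\ \ \sigma_{j+1},\dots,\sigma_s\ne0\}$$
*satisfies $W\subseteq S'\subseteq S$. A segment joining two points of $W$ has only finitely many points outside $S'$.*

*Proof.* If $S$ is empty, use the equation $1=0$. Otherwise choose a solution above each point of $W$. Replace each negative constraint $\overline{\{Cy=e\}}$ by one inequation $\lambda(Cy-e)\ne0$, with $\lambda$ orthogonal to none of the finitely many non-zero values of $Cy-e$ at the chosen solutions. This keeps those solutions and adds no others.

Let $\sigma$ list the slacks of the inequalities and the left sides of the inequations. The map $y\mapsto(x,\sigma)$ sends the solution set of the equations onto an affine subset of $\mathbf R^{d+s}$. This subset is defined by $d+s$ equations, which give $M$.

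Finally, a segment joining two solutions satisfies the positive constraints and violates each inequation at most once. ∎

We use the theorem of [Warren] in the form that allows zero signs [Alon]: *if $N\ge p$, then $N$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDN/p)^p$ sign patterns in $\{-,0,+\}^N$.*

**Lemma 7** *Let $U\subseteq\mathbf R^d$, with $1\le d\le s$ and $|U|\le2^s$. As $S$ ranges over the sets of size at most $s$, there are at most $2^{61s^3}$ different intersections $S\cap U$.*

*Proof.* Pad each system to size $s$ with trivial inequalities, and apply Lemma 6 with $W=S\cap U$. It suffices to count the sets $S'\cap U$. Fix $j$.

For $v\in U$, let $M_v$ be the matrix whose first column is $M(1,v,0)$ and whose other columns are the last $s$ columns of $M$. Then $v\in S'$ exactly when the kernel of $M_v$ contains a vector whose first entry is positive, whose next $j$ entries are non-negative, and whose remaining entries are non-zero.

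The signs of the minors of a matrix determine which sign vectors occur in its kernel. Indeed, Cramer's rule gives the signs of the kernel vectors of minimal support, and every kernel vector is a sum of such vectors without cancellation [Björner et al.]. So $S'\cap U$ is determined by the signs of the minors of all the $M_v$.

There are at most $|U|\,2^{d+2s+1}\le2^{4s+1}$ such minors. They are polynomials of degree at most $s+1$ in the $p=(d+s)(d+s+1)$ entries of $M$, and $s+1\le p\le6s^2$. Warren's bound with $N=2^{4s+1}$ gives at most $(2^{4s+6})^{6s^2}\le2^{60s^3}$ patterns. There are $s+1\le2^{s^3}$ choices of $j$. ∎

*Proof of Theorem 2(2).* Put $s=\lfloor H^{1/3}/5\rfloor$. If some $P\setminus X$ has size at most $s$, then $d\le s$ and $V\le2^s$ by Lemma 1. Apply Lemma 7 to the vertex set. The number of such $X$ is at most $2^{61H/125}\le2^{H/2}$. ∎

*Proof of the lower bound in Theorem 3.* Put $s=\lfloor2^{n/3}/5\rfloor$, which is at least $n$ when $n\ge20$. Apply Lemma 7 to $\{0,1\}^n$, and note that $61s^3<2^{n-1}$. ∎

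Lemma 6 also shows that the cube root law fails once the deleted points move from vertices onto edges.

**Theorem 5 (Points on Edges)** *Let $k=2^n$ with $n\ge1$, and let $X=\{(v,\tau_v):v\in\{0,1\}^n\}$, where $0<\tau_v<1$. Then $[0,1]^{n+1}\setminus X$ has size $O(\sqrt k)$. If the $\tau_v$ are algebraically independent over the rationals, its size is at least $\sqrt k/3$.*

*Proof.* By Lemma 2, a system of cost $O(\sqrt k)$ computes $z=\tau_x$ on $\{0,1\}^n$. Add
$$x\pm u\in[0,1]^n,\qquad 0\le\tau\le1,\qquad \overline{\{u=0,\ \tau=z\}}.$$
As in the proof of Theorem 2(1), the projection on $(x,\tau)$ is the required set.

For the lower bound, take a system of size $s$. By Lemma 1, $n+1\le s$. Apply Lemma 6 with $W=\{0,1\}^{n+1}$. For each $v$, the set of $\tau\in[0,1]$ with $(v,\tau)\notin S'$ is finite and contains $\tau_v$. It is first order definable over the reals from the entries of $M$. By Tarski's quantifier elimination, its members are algebraic over the field generated by these entries. Comparing transcendence degrees gives $k\le6s^2$. ∎

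Thus deleting $k=2^n$ points from the same cube $[0,1]^{n+1}$ has three different worst case costs. It is $\Theta(k^{1/3})$ for vertices, $\Theta(k^{1/2})$ for one point on each edge in a fixed direction, and $\Theta(k)$ for interior points. The canonical form has $k$ negative constraints in all three cases.

## 7 Precision and Larger Faces

The saving is in the number of constraints and not in the number of bits. The system for the cube is built from the truth table of $X$ in time polynomial in $2^n$. It has $O(2^{2n/3})$ integer coefficients of $O(2^{n/3})$ bits each. Its total length is $O(2^n)$, which is the least possible order for most $X$. For a general polytope we claim only that the system exists, and we do not know the best additive term in Theorem 2.

Faces of small dimension can be deleted from the cube in the same way. A face is given by a set of free coordinates and a vertex of the cube on the remaining coordinates. Applying Theorem 3 once for each set of free coordinates deletes any family of faces of dimension $o(n)$ with $2^{n/3+o(n)}$ constraints. We leave open the cost of deleting faces of arbitrary dimension.

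## Bibliography

[Alon]
N. Alon, Tools from Higher Algebra, *Handbook of Combinatorics*, Elsevier 1995

[Angulo et al.]
G. Angulo, S. Ahmed, S. Dey and V. Kaibel, Forbidden Vertices, *Mathematics of Operations Research* 40 (2015)

[Balas]
E. Balas, Disjunctive Programming: Properties of the Convex Hull of Feasible Points, *Discrete Applied Mathematics* 89 (1998)

[Bartlett et al.]
P. Bartlett, V. Maiorov and R. Meir, Almost Linear VC-Dimension Bounds for Piecewise Polynomial Networks, *Neural Computation* 10 (1998)

[Björner et al.]
A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler, *Oriented Matroids*, second edition, Cambridge University Press 1999

[Dietzfelbinger, Pagh]
M. Dietzfelbinger and R. Pagh, Succinct Data Structures for Retrieval and Approximate Membership, *ICALP* 2008

[Fiorini et al.]
S. Fiorini, T. Rothvoß and H. R. Tiwary, Extended Formulations for Polygons, *Discrete and Computational Geometry* 48 (2012)

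[Gärtner et al.]
B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, Large Shadows from Sparse Inequalities, arXiv preprint, 2013

[Goldfarb]
D. Goldfarb, On the Complexity of the Simplex Method, *Advances in Optimization and Numerical Analysis*, Kluwer 1994

[Hrubeš]
P. Hrubeš, On ε-Sensitive Monotone Computations, *Computational Complexity* 29 (2020)

[Hrubeš 2]
P. Hrubeš, On the Complexity of Computing a Random Boolean Function over the Reals, *Theory of Computing* 16 (2020)

[Hrubeš, Talebanfard]
P. Hrubeš and N. Talebanfard, On the Extension Complexity of Polytopes Separating Subsets of the Boolean Cube, *Discrete and Computational Geometry* 70 (2023)

[Imbert]
J.-L. Imbert, Variable Elimination for Disequations in Generalized Linear Constraint Systems, *The Computer Journal* 36 (1993)

[Lassez, McAloon]
J.-L. Lassez and K. McAloon, Independence of Negative Constraints, *TAPSOFT* 1989

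[Part]
F. Part, Nonnegative Rank Bounds for the Algebraic Monotone Calculus, arXiv:2611.01055, 2026

[Rothvoß]
T. Rothvoß, Some 0/1 Polytopes Need Exponential Size Extended Formulations, *Mathematical Programming* 142 (2013)

[Valiant]
L. Valiant, Reducibility by Algebraic Projections, *L'Enseignement Mathématique* 28 (1982)

[Warren]
H. Warren, Lower Bounds for Approximation by Nonlinear Manifolds, *Transactions of the American Mathematical Society* 133 (1968)

[Yannakakis]
M. Yannakakis, Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* 43 (1991)
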